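# Computing Low-Norm Interpolators: ReLU Networks, a Transition at $n=d^2$, and the Reach of Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform convergence of interpolators explains benign overfitting for predictors whose norm is within a factor $1+o(1)$ of the minimum. We ask whether such predictors can be computed when the model is a two-layer ReLU network fitted to $n=d^\gamma$ noisy samples in dimension $d$. The answer changes at $\gamma=2$. For $1<\gamma<2$, we give a polynomial-time algorithm returning a consistent interpolator whose norm is within a factor $1+\epsilon$ of the minimum. For every $\gamma>2$ that is not an even integer, all algorithms that are stable in the labels, including polynomials of degree $o(d)$, miss the minimum by a constant factor. This factor is unbounded as $\gamma$ grows. Every norm ball that such an algorithm can reach contains inconsistent interpolators, so uniform convergence over that ball cannot prove consistency.

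## 1 Introduction

A predictor can fit noisy labels exactly and still approach the Bayes risk (Bartlett et al., 2020). Koehler et al. (2021) explained this in Gaussian linear regression by bounding the risk of all interpolators in a norm ball. The explanation depends on an exact constant: at $\alpha$ times the minimal radius, the bound is $\alpha^2$ times the Bayes risk, as predicted by Zhou et al. (2020). Koehler et al. left the extension to neural networks as a challenge.

For the $\ell_1$ and $\ell_2$ norms, convex programming finds the minimal-norm interpolator. For networks, even evaluating the dual norm is a non-convex problem (Bach, 2017). Recent work on general norms concerns the risk of the exact minimizer (Barzilai and Shamir, 2026; Kur and Pathak, 2026). A theory of this kind applies to a trained network only if training can get close enough to the minimal norm. Can it?

We answer this question for two-layer ReLU networks of unrestricted width, with the norm given by weight decay. We first determine the minimal norm, including its leading constant (Theorem 1). For $d\ll n\ll d^2$, we attain that constant in polynomial time (Theorem 2). To our knowledge, previous guarantees for random data with more samples than dimensions lose logarithmic factors. For $n\gg d^2$, we prove that no stable algorithm attains it (Theorem 3). Our algorithm is stable, so the transition occurs within a single class of algorithms. We then deduce a computational obstruction to uniform convergence of interpolators (Corollary 3).

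The transition has a simple origin. Fitting noise at minimal cost requires neurons that nearly maximize a spherical spin glass. For ReLU, the quadratic component of this spin glass makes it possible to climb continuously to the top. When $n\gg d^2$, quadratic functions become too cheap to affect the norm, and that component drops out. What remains has an overlap gap.

## 2 Problem Formulation

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the $L_2$ norm under the input distribution. Constants $c,C$, and those in $\lesssim$, may depend on any parameter held fixed as $d\to\infty$. The notation $\tilde O$ hides powers of $\log d$, and "w.h.p." means with probability tending to one.

**Data model.** The rows $x_i$ of $X\in\mathbb R^{n\times d}$ are independent and uniform on the sphere of radius $\sqrt d$. The labels are
$$Y=Xw^*+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
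with $\xi$ independent of $X$, $|w^*|=O(1)$, and $\sigma>0$ fixed. The losses are
$$\hat L(f)=|Y-f(X)|^2/n,\qquad L(f)=\sigma^2+\|f-\langle w^*,\cdot\rangle\|_2^2 .$$
We assume $n=d^{\gamma+o(1)}$, where $\gamma>1$ is not an even integer. Throughout, $p$ is the smallest even integer above $\gamma$, and $\tau=\sqrt{d/n}$.

**Networks.** A network with parameters $\Theta=(a_j,w_j)_j$ computes $f(x)=\sum_j a_j(w_j\cdot x)_+$. Its *norm* is the weight decay penalty $\|f\|=|\Theta|^2/2$. Rescaling each neuron reduces this to $\sum_j|a_j||w_j|$ without changing the function. Let $N_{\min}$ be the minimal norm of a network, of any width, with $\hat L(f)=0$.

We mostly work with $\varphi(t)=|t|/2$. It differs from ReLU by a linear function, and $\varphi(w\cdot x)$ is a network of norm $|w|$.

## 3 The Minimal Norm

For standard Gaussians $Z,Z'$ with correlation $q$,
$$\mathbb E\,\varphi(Z)\varphi(Z')=\frac{\sqrt{1-q^2}+q\arcsin q}{2\pi}=\sum_{j\text{ even}}c_j^2q^j,\qquad c_j^2\asymp (1+j)^{-5/2}.$$

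**Definition 1.** Let $\kappa_p(q)=\sum_{j\ge p}c_j^2q^j$, and let
$$E_p=\inf_z\ \frac12\int_0^1\Big(\kappa_p''(q)z(q)+\frac1{z(q)}\Big)dq,$$
where $z$ ranges over positive, continuous, concave, nonincreasing functions on $[0,1]$.

**Theorem 1 (Minimal norm).** In probability,
$$N_{\min}=(1+o(1))\,\frac{\sigma}{E_p}\sqrt{\frac nd}.$$

The integrand in Definition 1 is pointwise minimized by $z=(\kappa_p'')^{-1/2}$. For $p=2$ this is $\sqrt{2\pi}(1-q^2)^{1/4}$, which is concave and decreasing. Hence
$$E_2=\int_0^1\sqrt{\kappa_2''(q)}\,dq=\frac1{\sqrt{2\pi}}\int_0^1(1-q^2)^{-1/4}dq\approx0.478 .$$

**Relationship to Koehler et al. (2021).** Their norm bound is $\sigma\sqrt n$ divided by a Gaussian width, computed after splitting off a low-rank part of the covariance. Theorem 1 has the same form, with width $E_p\sqrt d$. The low-rank part consists of low-degree polynomials, as in kernel regression (Ghorbani et al., 2021). ReLU features are not Gaussian, so a different proof is needed.

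## 4 An Optimal Algorithm for $n\ll d^2$

We count running time in real arithmetic operations. The guarantee holds for arbitrary labels that are not concentrated on a few samples, including all $2^n$ sign vectors.

**Theorem 2 (Efficient interpolation).** Let $1<\gamma<2$ and $\epsilon>0$. There is a randomized polynomial-time algorithm for which the following holds w.h.p. over $X$. Given any $v\in\mathbb R^n$ with $\max_i|v_i|\le |v|\log d/\sqrt n$, it returns w.h.p. a network with
$$f(X)=v,\qquad \|f\|\le(1+\epsilon)\frac{|v|}{E_2\sqrt d},\qquad \|f\|_2\le d^{-c}\frac{|v|}{\sqrt n}.$$

Fit the linear signal by ordinary least squares, which costs $O(1)$ norm, and apply Theorem 2 to the residuals. This gives the following.

**Corollary 1 (Benign overfitting at nearly minimal norm).** For $1<\gamma<2$ and each $\epsilon>0$, a polynomial-time algorithm returns w.h.p. a network with
$$\hat L(f)=0,\qquad \|f\|\le(1+\epsilon)N_{\min},\qquad L(f)\le\sigma^2+d^{-c}.$$

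**Relationship to Bubeck et al. (2020).** They memorize well-dispersed data with total weight optimal up to logarithms. In the present range, Theorem 2 attains the optimal constant. Our final correction step follows their idea of boosting with locally linearized neurons.

**Relationship to convex relaxations.** Approximating the weight decay objective within a small constant factor is NP-hard in the worst case (Wang and Pilanci, 2023). For Gaussian data with $n\asymp d$, Kim and Pilanci (2024) obtain a factor $O(\sqrt{\log n})$.

**Relationship to spin glass algorithms.** Each neuron is built by a version of the Hessian ascent of Subag (2021), with a resolvent covariance as in Jekel et al. (2025). Montanari and Zhou (2026) study related algorithmic thresholds for multi-index models. Montanari and Urbani (2025) predict noise-fitting thresholds for wide networks by dynamical mean field theory. Here we must control all $n$ fitted values of a wide network, rather than one objective value.

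## 5 Hardness for $n\gg d^2$

An algorithm is a measurable map from $X$, $Y$ and a random seed to a parameter vector $\Theta$. Its width may depend arbitrarily on $d$. Let $\Theta'$ be its output with the same $X$ and seed, after $\xi$ is replaced by a copy having correlation $e^{-\eta}$ with it.

**Definition 2.** An algorithm is *stable* if, for some sequence $\eta\to0$ with $\eta d\to\infty$,
$$\frac{|\Theta-\Theta'|^2}{|\Theta|^2+\sqrt{n/d}}\to0\quad\text{in probability}.$$

Only the dependence on the labels is restricted, and the perturbation per label may be almost as small as $d^{-1/2}$. The algorithm of Corollary 1 is stable (Appendix C).

**Theorem 3 (Computational gap).** Let $\gamma>2$. There are $\alpha_p>1$ and $c>0$ such that the output of every stable algorithm satisfies
$$\Pr\big(\hat L(f)\le c\ \text{ and }\ \|f\|\le\alpha_pN_{\min}\big)\to0 .$$
For large $p$, one can take $\alpha_p\ge c_0\sqrt{\log p/\log\log p}$, with $c_0>0$ absolute.

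If $\Theta$ has degree $D$ in $Y$, its Hermite expansion gives $\mathbb E|\Theta-\Theta'|^2\le2D\eta\,\mathbb E|\Theta|^2$. Choosing $1/d\ll\eta\ll1/D$ proves the next statement.

**Corollary 2 (Low-degree hardness).** Theorem 3 applies whenever $\Theta$ is a polynomial of degree $o(d)$ in $Y$ with $\mathbb E|\Theta|^2=O(\sqrt{n/d})$. The coefficients may be arbitrary functions of $X$ and the seed.

**Relationship to previous works.** The proof uses the overlap gap method (Gamarnik and Sudan, 2017; Chen et al., 2019; Gamarnik et al., 2020). Degree $o(d)$ is reached through the reversibility argument of Huang and Sellke (2025b). The large-$p$ bound uses a ladder construction in the style of Wein (2022). Networks present an additional difficulty: an algorithm can transfer weight between distant neurons without moving any of them. We handle this by including the identity of a neuron in the reversible chain.

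## 6 Application: Uniform Convergence of Interpolators

Any constant slack in the norm admits bad interpolators.

**Theorem 4.** There is $c>0$ such that for every fixed $\alpha>1$, w.h.p.,
$$\sup\{L(f):\hat L(f)=0,\ \|f\|\le\alpha N_{\min}\}\ge\sigma^2\big(1+c(\alpha-1)^2\big).$$

Combining Theorems 3 and 4 gives our last result.

**Corollary 3.** Let $\gamma>2$, and suppose a stable algorithm returns an interpolator $\hat f$ w.h.p. Then w.h.p.
$$\sup\{L(f):\hat L(f)=0,\ \|f\|\le\|\hat f\|\}\ge(1+c)\sigma^2 .$$

**Relationship to Nagarajan and Kolter (2019).** Their examples defeat two-sided uniform convergence, and restricting to interpolators was proposed as a remedy. Corollary 3 applies to that restricted supremum, even when it is evaluated exactly.

## 7 Proof Sketches

**Theorem 2.** A neuron is the endpoint of a Gaussian random walk. We tilt each step's covariance so that its variance along $x_i$ increases when $v_i>0$ and decreases when $v_i<0$. Since $\varphi$ is convex, this shifts the mean activation in proportion to $v_i$. Positive semidefiniteness limits the tilt, and the limit yields $E_2$.

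**Theorem 1.** Pairing a network with the noise gives the lower bound. For the upper bound when $\gamma>2$, we average neurons over a smoothed low-temperature Gibbs measure. Each fitted value is then a multiple of its own label, plus a negligible contribution from the other labels.

**Theorem 3.** Near-optimal neurons for correlated noise vectors cannot have a certain small inner product. A stable algorithm would let us follow one such neuron while the noise decorrelates, and its path would cross the forbidden value.

## 8 Discussion

For two-layer networks, the radius needed by uniform convergence of interpolators is efficiently reachable below $n=d^2$ and out of reach of stable algorithms above it. In the second regime, a consistency proof for such an algorithm must use more than its norm and training error.

Theorem 3 does not cover all polynomial-time algorithms, and we have not shown that gradient descent run to convergence is stable. We also leave open the even integer exponents and the best achievable norm for $\gamma>2$. By analogy with Huang and Sellke (2025a), we expect the latter to be given by Theorem 1 with $\int_0^1\sqrt{\kappa_p''}$ in place of $E_p$.

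# Appendices

## A Preliminaries

Write $\hat x_i=x_i/\sqrt d$, and let $g$ denote a $N(0,I_d/d)$ vector.

**The design.** Standard concentration and union bounds give, w.h.p.,
$$\|X\|_{op}\le2\sqrt n,\qquad \max_{i\ne l}|x_i\cdot x_l|\le\sqrt d\log d,\qquad \max_{|S|\le d}\|X_S\|_{op}^2\lesssim d\log d, \tag{1}$$
where $X_S$ consists of the rows in $S$. We assume (1) from now on. It implies that for every unit $\theta$, the set $S=\{i:|\theta\cdot x_i|>\log d\}$ satisfies
$$|S|\le d,\qquad \sum_{i\in S}(\theta\cdot x_i)^2\lesssim d\log d. \tag{2}$$

**Spherical harmonics.** If $r$ is orthogonal to polynomials of degree below $k$ under the law of $\theta\cdot x$, then
$$|\mathbb E\,r(\theta\cdot x)r(\theta'\cdot x)|\le C_k\|r\|_2^2\,(|\theta\cdot\theta'|+d^{-1/2})^k. \tag{3}$$
Indeed, the normalized Gegenbauer polynomial of degree $j$ equals $\mathbb E(q+i\sqrt{1-q^2}\,U)^j$, where $U$ is a coordinate of a uniform point on $S^{d-2}$. For $j\ge k$ its modulus is at most $\mathbb E(q^2+U^2)^{k/2}$.

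Decompose $\varphi=\varphi_\perp+\sum_{j<p}\varphi_j$, where $\varphi_j$ is the degree-$j$ Gegenbauer component. Only even $j$ occur, and the coefficients of these polynomials are within $O(1/d)$ of their Gaussian counterparts.

**The spin glass.** Let $G$ be a centered Gaussian process on the unit sphere with covariance $\kappa(\theta\cdot\theta')/d$.

**Theorem 5 (Chen and Sen, 2017, Theorem 1).** If $\kappa$ is an even polynomial with nonnegative coefficients and $\kappa(0)=0$, then for fixed $a\ge0$,
$$\lim_{d\to\infty}\mathbb E\max_\theta\,[G(\theta)+a\theta_1]=\inf_z\frac12\Big[a^2z(0)+\int_0^1\Big(\kappa''z+\frac1z\Big)\Big],$$
with $z$ as in Definition 1.

For any power series $\kappa$ with nonnegative coefficients, Sudakov–Fernique comparison with a linear process gives
$$\mathbb E\max G\le\sqrt{\kappa'(1)}. \tag{4}$$
Concavity gives $z(q)\ge(1-q)z(0)$, so $\int\kappa''z\ge\kappa(1)z(0)$. Near-minimizers in Theorem 5 therefore have bounded $z(0)$. Since $\kappa_p'(1)<\infty$, these two facts extend the theorem to $\kappa_p$ by truncation. From now on $G$ has $\kappa=\kappa_p$, and
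$$\mathbb E\max G\to E_p,\qquad \mathbb E\max_\theta\,[G(\theta)+a\,g\cdot\theta]\le E_p+C_0a^2+o(1). \tag{5}$$
Dudley's inequality gives, for small $\delta$,
$$\mathbb E\max_{|\theta-\theta'|\le\delta}|G(\theta)-G(\theta')|\lesssim\delta\sqrt{\log(1/\delta)}. \tag{6}$$

**Comparison with the data.** Define $H^r_\xi(\theta)=(nd)^{-1/2}\sum_i\xi_i\,r(\theta\cdot x_i)$. Given $X$, this is a Gaussian process.

**Lemma 1.** Suppose $|r(t)|+|r'(t)|\lesssim(1+|t|)^k$, where $k=\max(p-2,1)$. Let $\kappa^r(q)=\mathbb E\,r(Z)r(Z')$ at correlation $q$. The following hold w.h.p. over $X$.

1. The covariance of $H^r_\xi$ is uniformly within $d^{-1-c}$ of $\kappa^r(\theta\cdot\theta')/d$.
2. Consider a fixed linear combination of finitely many correlated copies of $H^r_\xi$, each evaluated at its own point. Its expected maximum over any set of tuples is within $o(1)$ of the same quantity for the process with covariance $\kappa^r/d$. The error is uniform in the set and the correlations.

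*Proof.* Clip the argument of $r$ at $\pm\log d$. By (2), the discarded part has empirical second moment $\tilde O(d^k/n)$, uniformly in $\theta$. For the clipped function, Hoeffding's inequality and a net bound the error in the empirical kernel by $\tilde O(\tau)$. Spherical and Gaussian expectations differ by $O(d^{-1/2})$. This proves the first claim.

Suppose two centered Gaussian vectors in $\mathbb R^N$ have increment variances differing by at most $\Delta$. Then their expected maxima differ by at most $\sqrt{\Delta\log N}$ (Chatterjee, 2005). Apply this on a $d^{-C}$-net, for which $\log N\lesssim d\log d$. ∎

Let $\Pi$ project $\mathbb R^n$ orthogonally to the evaluations on $X$ of all linear functions and all even polynomials of degree below $p$. This removes $o(n)$ dimensions. Set $H=H^{\varphi_\perp}_{\Pi\xi}$.

By Jensen's inequality, inserting $\Pi$ can only decrease the expected maxima in Lemma 1. Also $\kappa^{\varphi_\perp}=\kappa_p+O(d^{-c})$. Gaussian concentration now gives the following.

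**Transfer principle.** Any upper bound on such an expected maximum for $G$ bounds the corresponding maximum for $H$, up to any fixed positive error, with conditional probability $1-e^{-cd}$.

**Lower bound in Theorem 1.** We have $|\Pi\xi|^2=(1+o(1))n$ w.h.p. Thus every network with $\hat L(f)\le\sigma^2$ satisfies
$$\sum_ja_j|w_j|\,H\Big(\frac{w_j}{|w_j|}\Big)=\frac{\langle\Pi\xi,f(X)\rangle}{\sqrt{nd}}\ge\frac{\sigma-\sqrt{\hat L(f)}-o(1)}\tau. \tag{7}$$
Since $\max|H|\le E_p+o(1)$ w.h.p., we obtain $N_{\min}\ge(1-o(1))\sigma/(\tau E_p)$. The matching upper bound follows from Theorem 2 when $\gamma<2$, and from Appendix D when $\gamma>2$.

## B Correcting Small Residuals

**Lemma 2.** Fix $\epsilon>0$. For large $d$:

1. Given $v\in\mathbb R^n$, a randomized polynomial-time algorithm finds w.h.p. a network with $f(X)=v$ and $\|f\|\le d^{\epsilon-1/2}|v|$.
2. If $P$ is a spherical harmonic of fixed even degree $j\ge2$, some network has $f(X)=P(X)$ and $\|f\|\le d^{\epsilon+(j-1)/2}\|P\|_2$.

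*Proof.* For $\lambda\in\mathbb R^n$, put
$$F(w)=\sum_i\lambda_i|w\cdot x_i|,\qquad h=\max_{|w|\le1}|F(w)|,\qquad \bar h=h+|\lambda|.$$
Let $U(t)=\mathbb E|t+Z|$ and $\Psi(\theta)=\mathbb EF(\theta+g)=\sum_i\lambda_iU(\theta\cdot x_i)$. Take $K=d^{\epsilon'}$ with $\epsilon'$ small, and then a large even constant $J$.

Choose coefficients $b_0,\dots,b_J$ with $\sum_ab_aa^l=\mathbf 1\{l=1\}$ for $0\le l\le J$. Then $D(t,s)=\sum_ab_aU(t+as)$ satisfies
$$D(t,s)=U'(t)s+O(\min(|s|,|s|^{J+1})),\qquad D(0,s)=|s|+O(1),\qquad U'(0)=0.$$
We use the test values
$$T(\theta,u)=\sum_i\lambda_iD(\theta\cdot x_i,u\cdot x_i)=\sum_ab_a\Psi(\theta+au).$$
They obey $|T(\theta,u)|\lesssim h(1+|\theta|+|u|)$.

*Large coordinates.* Let $m\le d/K^4$, and let $S$ index the $m$ largest positive entries of $\lambda$, if there are that many. With independent random signs $s_i$, put
$$u=\frac1{K\sqrt{md}}\sum_{i\in S}s_ix_i.$$
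By (1) and Hoeffding's inequality, $|u|\le1$ and w.h.p.
$$u\cdot x_l=s_l\mathbf 1\{l\in S\}\frac{\sqrt{d/m}}K+O\Big(\frac{\log^2d}K\Big)\quad\text{for all }l.$$
For $J$ large, the indices outside $S$ contribute at most $|\lambda|$ to $T(0,u)$. Hence the $m$-th largest entry is $O(K\bar h/\sqrt{md})$. The same holds for $-\lambda$. Summing squares, any $d$ entries of $\lambda$ have Euclidean norm $O(K^3\bar h/\sqrt d)$.

*The gradient.* For a unit vector $u$, the preceding bound and (2) give
$$T(\theta,u/K)=u\cdot\nabla\Psi(\theta)/K+O\big(|\lambda|+K^2\bar h\sqrt{\log d}\big).$$
Therefore $|\nabla\Psi(\theta)|\lesssim K^4\bar h(1+|\theta|)$. All even Hermite coefficients of $U$ are nonzero. The Gaussian Poincaré inequality thus gives, for each fixed even $j\ge2$,
$$\Big\|\sum_i\lambda_i\hat x_i^{\otimes j}\Big\|_F^2\lesssim\operatorname{Var}\Psi(g)\le\frac{\mathbb E|\nabla\Psi(g)|^2}d\lesssim\frac{K^8\bar h^2}d. \tag{8}$$
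By (1), the tensors $\hat x_i^{\otimes J}$ have Gram matrix at least $I/2$. So $|\lambda|\lesssim K^4\bar h/\sqrt d$, and in particular $\bar h\le2h$.

*Part 2.* Write $P(x)=\langle M,\hat x^{\otimes j}\rangle$ with $M$ symmetric and traceless, so that $\|M\|_F\lesssim d^{j/2}\|P\|_2$. By (8),
$$\langle\lambda,P(X)\rangle\lesssim K^4d^{(j-1)/2}\|P\|_2\,h\quad\text{for every }\lambda.$$
Convex duality proves the claim.

*Part 1.* The argument above is constructive. By (8), $\mathbb E|\nabla\Psi(g)|^2\gtrsim d|\lambda|^2$, while always $|\nabla\Psi|\le2\sqrt n|\lambda|$. Polynomially many samples therefore produce a $\theta$ with $|\theta|\le2$ and $|\nabla\Psi(\theta)|\gtrsim\sqrt d|\lambda|$.

The first two steps show that either its gradient test or one of the large-coordinate tests has size at least $\sqrt d|\lambda|/K^5$. Each test is a fixed combination of Gaussian averages of $F$, and $|F(w)|\le2\sqrt n|\lambda||w|$. Further sampling therefore finds a unit $w$ with
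$$|F(w)|\ge A|\lambda|,\qquad A=\sqrt d/K^6.$$
Repetition makes the failure probability smaller than any power of $d$.

Now take $\lambda$ to be the current residual, and add the function $\pm\frac{A|\lambda|}{4n}|w\cdot x|$ with the sign of $F(w)$. This multiplies $|\lambda|^2$ by at most $1-A^2/(4n)$. After polynomially many rounds the residual has norm at most $|v|/n$, and the total norm used is $O(|v|/A)$.

Finish by minimum-norm least squares on $n^3$ random features $|g\cdot x|$. Their averaged Gram matrix is at least $cI$ w.h.p., by its degree-$J$ Hermite term. This last step costs $O(|v|/n)$. ∎

## C Proof of Theorem 2

Let $1<\gamma<2$. Fix $\omega>0$ and put $\zeta=2+i\omega$. Let $m$ be the root of $m^2+\zeta m+1=0$ with $\operatorname{Im}m>0$, so that $m\to-1$ as $\omega\to0$. For $b\in\mathbb R^n$, define
$$A=\frac1{\sqrt{nd}}\sum_ib_i(x_ix_i^\top-I),\quad R=(A-\zeta)^{-1},\quad \hat m=\frac{\operatorname{Tr}R}d,\quad C(b)=\frac{\operatorname{Im}R}{\operatorname{Im}\hat m}.$$
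The matrix $C(b)$ is positive definite and has trace $d$.

**Lemma 3.** W.h.p., the following holds for all $b$ with $|b|^2=n$ and $\max_i|b_i|\le\log^2d$. We have $\|C(b)\|_{op}=O(1)$, and the vector $e_i=\hat x_i^\top C(b)\hat x_i-1$ satisfies
$$|e+2\tau(\operatorname{Re}m)\,b|\le d^{1/2-c}.$$

*Proof.* Put $\Delta_i=\hat x_i^\top R\hat x_i-\hat m+\tau b_i\hat m^2$. We first show that $|\Delta|\le d^{1/2-c}$.

Fix $b$. Let $R_i$ be the resolvent with the term $\tau b_i\hat x_i\hat x_i^\top$ removed from $A$, and let $m_i=\hat x_i^\top R_i\hat x_i$. Since $R_i$ is bounded and independent of $x_i$, we have $\mathbb E|m_i-\hat m|^2\lesssim1/d$. The resolvent identity reads
$$\hat x_i^\top R\hat x_i=m_i-\tau b_im_i\,\hat x_i^\top R\hat x_i.$$
Thus $|\Delta_i|\lesssim\tau^2b_i^2+|m_i-\hat m|$, and $\mathbb E|\Delta|^2=\tilde O(d^2/n+n/d)\le d^{1-c}$.

To make this uniform in $b$, consider the map $\mathcal X(M)=(x_i^\top Mx_i-\operatorname{Tr}M)_i$. The matrices $x_ix_i^\top-I$ have Frobenius norm at most $d$ and bounded covariance. The matrix Chernoff bound therefore gives $\|\mathcal X\|_{op}=\tilde O(d)$ w.h.p. Between two designs satisfying this bound and (1),
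$$\|R-R'\|_F\lesssim\|A-A'\|_F=\tilde O(d^{-1/2})\|X-X'\|_F.$$
Since $\Delta=\mathcal X(R)/d+\tau\hat m^2b$, the function $|\Delta|$ is $\tilde O(d^{-1/2})$-Lipschitz on this set of designs.

Extend it with the same Lipschitz constant and apply concentration on a product of spheres. A deviation of $d^{1/2-c}$ has probability at most $\exp(-d^{2-3c})$. For small $c$, this permits a union bound over a $d^{-C}$-net of vectors $b$, which has size $e^{O(n\log d)}$.

Finally,
$$1+\zeta\hat m=\frac{\operatorname{Tr}(AR)}d=-\hat m^2+\frac\tau d\sum_ib_i\Delta_i.$$
The last term is at most $|\Delta|/\sqrt d$ in modulus. As $\operatorname{Im}\hat m>0$, we get $\hat m=m+O(d^{-c})$. Taking imaginary parts in the definition of $\Delta$ completes the proof. ∎

**The walk.** Normalize $|v|^2=n$ and fix a large integer $k$. For $1\le t\le k$, let $q_t=(t-1)/k$ and let $u_t$ be the density of $N(0,1-q_t)$. Put
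$$r_t^2=\mathbb E\,u_t(\sqrt{q_t}Z)^2=\frac1{2\pi\sqrt{1-q_t^2}}=\kappa_2''(q_t).$$
Starting from $\theta_0=0$, with independent copies $g_t$ of $g$, set
$$\theta_t=\theta_{t-1}+k^{-1/2}C_t^{1/2}g_t.$$
Here $C_t=C(\sqrt n\,b^t/|b^t|)$, where $b^t_i=v_iu_t(\theta_{t-1}\cdot x_i)$. If $t=k$ or $|b^t|<r_t\sqrt n/2$, use $C_t=I$ instead.

Write $e^t(x)=x^\top C_tx/d-1$, and $e^t_i=e^t(x_i)$. By Lemma 3, we always have $\|C_t\|_{op}=O(1)$ and $|e^t|\lesssim\sqrt d$. Also $\mathbb E|\theta_k|^2=1$. Expectations below are over the walk only.

**The preactivations are nearly independent Gaussians.** Let $F$ have bounded second derivatives. Replace the increments by independent Gaussians, from last to first. This shows that $\mathbb EF(\theta_{t-1}\cdot x_i,\theta_{t-1}\cdot x_l)$ differs from its value at two independent $N(0,q_t)$ variables by
$$O\Big(\sum_s\mathbb E\big[|e^s_i|+|e^s_l|+|\hat x_i^\top C_s\hat x_l|\big]\Big). \tag{9}$$
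For a function of the first variable alone, only the terms $|e_i^s|$ appear.

By (1), the average of (9) over $i,l$ is $O(\tau+d^{-1/2})$. Take $F=(u_t^2-r_t^2)\otimes(u_t^2-r_t^2)$ and sum with weights $v_i^2v_l^2/n^2$. This gives $\mathbb E(|b^t|^2/n-r_t^2)^2\le d^{-c}$. By Lemma 3, for $t<k$,
$$\mathbb E\,\big|e^t+2\tau(\operatorname{Re}m)\,b^t/r_t\big|^2\le d^{1-c}. \tag{10}$$

**The mean activation.** Let $V(y,s)=\mathbb E\varphi(y+\sqrt sZ)$. Then $\partial_sV(y,1-q_t)=u_t(y)/2$, and $\partial_s^2V$ is bounded for $s\ge1/k$. Telescoping $\mathbb EV(\theta_t\cdot x,1-t/k)$ gives, for every input $x$,
$$\mathbb E\varphi(\theta_k\cdot x)-\mathbb E\varphi(Z)=\frac1{2k}\sum_{t<k}\mathbb E\big[u_t(\theta_{t-1}\cdot x)e^t(x)\big]+O\Big(\sum_{t<k}\mathbb E\,e^t(x)^2\Big). \tag{11}$$

Evaluate (11) at the training points. By (10) and the boundedness of $e_i^t$, the vector of quadratic remainders has norm $O(d^{1/2-c})$. In the main term, substitute (10), and then use (9) to replace $\mathbb Eu_t^2$ by $r_t^2$. We obtain
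$$\Big|\big(\mathbb E\varphi(\theta_k\cdot x_i)-\mathbb E\varphi(Z)\big)_i-a\tau v\Big|\le d^{1/2-c},\qquad a=-\frac{\operatorname{Re}m}k\sum_{t<k}r_t. \tag{12}$$
As $\omega\to0$ and $k\to\infty$, we have $a\to E_2$.

**The network.** Run $n^3$ walks with labels $v$ and $n^3$ with labels $-v$. Call their endpoints $\theta_j^\pm$, and set
$$f_0(x)=\frac1{2a\tau n^3}\sum_j\big[\varphi(\theta_j^+\cdot x)-\varphi(\theta_j^-\cdot x)\big].$$
Its norm is at most $(1+o(1))/(a\tau)$ w.h.p. Its sampling variance at any input is $O(\tau^{-2}n^{-3})$. Hence (12) gives $|f_0(X)-v|\le d^{-c}\sqrt n$. Lemma 2 supplies a correction $f_1$ of norm at most $d^{-c}/\tau$, and $f=f_0+f_1$ satisfies the first two claims of the theorem.

For the third claim, $\operatorname{Tr}C_t=d$ implies $\|e^t(\cdot)\|_2\lesssim d^{-1/2}$. Thus (11) gives $\|f_0\|_2\lesssim\sqrt n/d$.

For $f_1$ we use Theorem 1 of Srebro et al. (2010). For a class bounded by $M$ with worst-case Rademacher complexity $\mathcal R$, it gives w.h.p., uniformly over the class,
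$$\|f\|_2^2\lesssim|f(X)|^2/n+\mathcal R^2\log^3n+M^2\log n/n.$$
Networks of norm at most $N$ have $\mathcal R\lesssim N\tau$ and $M\le N\sqrt d$. Therefore $\|f_1\|_2\le d^{-c}$. ∎

**Stability.** Take $\eta=d^{-1/2}$ and use the same vectors $g_t$ in both runs. The least squares residuals have relative difference $O(\sqrt\eta)$.

Up to its normalizing scalar, $C(b)^{1/2}$ is a Lipschitz function of $A=\mathcal X^*b/\sqrt{nd}$. Hence
$$\|C(b)^{1/2}-C(b')^{1/2}\|_F/\sqrt d=\tilde O(|b-b'|/\sqrt n).$$
Each of the $k$ steps thus amplifies the mean squared discrepancy by at most a power of $\log d$. The exceptional rule for small $|b^t|$ is used with probability at most $d^{-c}$. Consequently $\mathbb E|\theta_k-\theta_k'|^2\to0$. The linear part and the correction have norm $o(1/\tau)$, so Definition 2 holds.

## D Upper Bound in Theorem 1 for $\gamma>2$

Fix $\epsilon>0$. Choose an even function $\psi$ with three properties:

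- it is bounded and Lipschitz, uniformly in $d$;
- it is orthogonal to polynomials of degree below $p$ under the law of $\theta\cdot x$;
- $(\varphi_\perp-\psi)'$ is small in Gaussian $L_2$.

To construct it, cut off $\varphi_\perp$ at a large constant and restore orthogonality with small multiples of fixed bump functions. By Lemma 1 and (4), $\max|H^{\varphi_\perp}_\xi-H^\psi_\xi|$ is then small w.h.p.

An *atom* is a pair $a=(s,\theta)$ consisting of a sign and a unit vector. Put $\Psi_a=s\,\psi(X\theta)\in\mathbb R^n$ and $t=\beta\tau$. Let $\langle\cdot\rangle_\xi$ be the Gibbs measure with density proportional to $\exp(t\,\xi\cdot\Psi_a)$ relative to the uniform measure. With $\xi'$ an independent copy of $\xi$, define
$$\nu=\mathbb E_{\xi'}\langle\cdot\rangle_{\rho\xi+\sqrt{1-\rho^2}\,\xi'}.$$

The Gibbs exponent is $\beta d\,sH^\psi_\xi(\theta)$, and a cap of radius $\delta$ has measure at least $(c\delta)^d$. So the Gibbs mean of $sH^\psi_\xi$ is at least its maximum, minus its oscillation on such a cap, minus $C\log(1/\delta)/\beta$. By (5), (6) and Lemma 1, we can therefore fix $\psi$, a large $\beta$, and $\rho<1$ close to one so that w.h.p.
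$$\int sH^{\varphi_\perp}_\xi(\theta)\,d\nu\ge E_p-\epsilon. \tag{13}$$

The next lemma shows that $\nu$ is widely spread. It uses the Hermite approach to disorder chaos (Chatterjee, 2014).

**Lemma 4.** Let $\Phi_a$ be vectors in a Hilbert space with $|\langle\Phi_a,\Phi_{a'}\rangle|\lesssim(|\theta\cdot\theta'|+d^{-1/2})^j$. Then
$$\mathbb E\Big\|\int\Phi\,d\nu\Big\|^2=\tilde O(d^{-j/2}).$$
If $\Phi$ is odd in $s$, the bound improves to $\tilde O(d^{1-j/2}/\sqrt n)$.

*Proof.* Let $\pi(a\mid X)$ be the Gibbs density averaged over $\xi$. Including sample $i$ multiplies the Gibbs density by
$$1+t\xi_iB+O(t^2\xi_i^2e^{Ct|\xi_i|}),$$
where $B$ is bounded and independent of $\xi_i$. The linear term has mean zero, so $\log\pi(a\mid X)$ has bounded differences $O(t^2)$ in the rows of $X$.

By symmetry, $\mathbb E_X\pi(a\mid X)=1$. Since $nt^4=\beta^4d^2/n\to0$, the bounded differences inequality gives $\mathbb E_X\pi(a\mid X)^4=O(1)$.

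Draw $a,a'$ independently from $\pi(\cdot\mid X)$. We claim that, except with probability $e^{-c\log^4d}$,
$$|\theta\cdot\theta'|=\tilde O(d^{-1/2}),\qquad|\Psi_a\cdot\Psi_{a'}|=\tilde O(\sqrt n). \tag{14}$$
For uniform atoms independent of $X$, this follows from (3), Hoeffding's inequality and $n\le d^p$. Cauchy–Schwarz and the fourth moment bound transfer it to $\pi$.

Now condition on $X$ and expand $M(\xi)=\langle\Phi\rangle_\xi$ in Hermite polynomials:
$$\mathbb E_\xi\Big\|\int\Phi\,d\nu\Big\|^2=\sum_{k\ge0}\frac{\rho^{2k}}{k!}\,\|\mathbb E_\xi\nabla^kM\|^2.$$
Since $M$ is bounded, the terms with $k>C\log d$ contribute an arbitrarily small power of $d$. For the others, repeated differentiation gives, with independent Gibbs samples $a^1,a^2,\dots$,
$$\nabla^kM=t^k\Big\langle\Phi_{a^1}\otimes\bigotimes_{r=1}^k\Big(\sum_{l\le r}\Psi_{a^l}-r\Psi_{a^{r+1}}\Big)\Big\rangle_\xi.$$

Expand the product. Its coefficients have total absolute value $2^kk!$. The squared norm of the mean of each term is an expected product of inner products between atoms drawn with independent noise vectors. Each such pair satisfies (14). After averaging over $X$, the $k$-th summand is therefore at most
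$$\tilde O(d^{-j/2})\,\big(d\log^Cd/\sqrt n\big)^k.$$
The failure event in (14) adds only $e^{O(\log^2d)-c\log^4d}$. Since $\gamma>2$, the series is geometric. If $\Phi$ is odd in $s$, its $k=0$ term vanishes by the symmetry $\xi\mapsto-\xi$. ∎

**The fitted values.** Let $h(x)=\int s\,\varphi_\perp(\theta\cdot x)\,d\nu$. Let $v(x)$ be the Gibbs covariance of $s\varphi_\perp(\theta\cdot x)$ and $s\psi(\theta\cdot x)$, averaged over $\xi'$. A superscript $i$ denotes the same quantity with sample $i$ deleted. Expanding the Gibbs weight of that sample gives
$$h(x_i)=h^i(x_i)+t\rho\,\xi_i\,v^i(x_i)+O_{L_2}(t^2). \tag{15}$$
Since $x_i$ is independent of $h^i$, Lemma 4 and (3) give
$$\mathbb E\,h^i(x_i)^2=\tilde O(d^{1-p/2}/\sqrt n)\le d^{-c}\tau^2.$$

The function $v^i$ is an average of functions of two projections of $x$. Take two such functions whose directions have all cross inner products at most $\delta$ in absolute value. Their covariance over $x$ is $O(\sqrt\delta+d^{-1/2})$. To see this, pass to Gaussian $x$ and couple the four projections with two independent pairs.

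In $\operatorname{Var}_xv^i$, each cross pair has law $\nu^i\otimes\nu^i$. Lemma 4 with $\Phi_a=\theta\theta^\top$ bounds its mean squared inner product by $\tilde O(1/d)$. Hence $\mathbb E\operatorname{Var}_xv^i\le d^{-c}$. Moreover, deleting one sample changes $\bar v=\mathbb E_xv(x)$ by $O_{L_2}(t)$. Thus (15) gives, w.h.p.,
$$|h(X)-t\rho\bar v\,\xi|\le d^{1/2-c}. \tag{16}$$
Pairing with $\xi$ and using (13) shows that $t\rho\bar v\ge(E_p-2\epsilon)\tau$.

**Removing the errors.** The mixture $\int s\,\varphi(\theta\cdot x)\,d\nu$ has norm at most one. By Carathéodory's theorem, a finite network of no larger norm agrees with it on $X$. The mixture equals $h+\sum_{j<p}P_j$, where $P_j=\int s\,\varphi_j(\theta\cdot x)\,d\nu$. Lemma 4 gives
$$\mathbb E\|P_j\|_2^2=\tilde O(d^{1-j/2}/\sqrt n).$$

The constant $P_0$ is $o(1)$, and can be cancelled at cost $O(|P_0|)$ by averaging uniformly distributed neurons. For $2\le j\le p-2$, Lemma 2 cancels $P_j$ on $X$ at cost $d^{\epsilon'}(d^j/n)^{1/4}=o(1)$, with $\epsilon'$ small. The same lemma removes the residual in (16) at cost $o(1)$.

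We have obtained a network of norm at most $1+o(1)$ with values $t\rho\bar v\,\xi$. Rescale it and add $\langle w^*,\cdot\rangle$. This gives
$$N_{\min}\le(1+o(1))\frac{\sigma}{\tau(E_p-2\epsilon)}.\qquad∎$$

## E Proof of Theorem 3

Condition on a design for which the transfer principle holds. Let $\eta\to0$ with $\eta d\to\infty$. Let $\xi^0,\xi^1,\dots$ be the stationary Gaussian Markov chain with one-step correlation $e^{-\eta}$, and write $H^l$ for the process $H$ built from $\xi^l$.

**Definition 3.** A level $E>0$ is a *barrier* if there are $\delta,T,c>0$ with the following property. Let $M$ be the least even integer above $T/\eta$. With probability at least $1-e^{-cd}$, there are no unit vectors $\theta_0,\dots,\theta_M$ with
$$|\theta_{l+1}-\theta_l|\le\delta\quad\text{and}\quad H^l(\theta_l)\ge E\quad\text{for all }l.$$

Since $M=O(d)$, union bounds over any fixed number of times are harmless.

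### E.1 Existence of barriers

**Lemma 5.** If $p\ge4$, some $E<E_p$ is a barrier.

*Proof.* Fix a small $q>0$. Put $a^2=\kappa_p'(q)=O(q^3)$ and $\epsilon=q^{5/2}$. Let $\tilde G,\tilde G'$ be independent copies of $G(\theta)+a\,g\cdot\theta$.

*Independent copies.* Let $S=\{\tilde G\ge E_p-\epsilon\}$, and define $S'$ likewise. Add a further independent linear field of strength $\sqrt\epsilon$ to $\tilde G$. By (5) and concentration, w.h.p. $S$ is either empty or satisfies
$$E_p-\epsilon+\sqrt\epsilon\;\mathbb E_g\sup_{\theta\in S}g\cdot\theta\le E_p+C_0(a^2+\epsilon)+o(1).$$
Thus $\mathbb E_g\sup_Sg\cdot\theta\lesssim\sqrt\epsilon$, and the same holds for $S'$. The constants here do not depend on $q$.

We may rotate $S'$ by an independent Haar matrix $O$ without changing its law. The polar decomposition of a standard Gaussian matrix $W$, Jensen's inequality and Chevet's inequality give
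$$\mathbb E_O\sup_{S\times S'}\theta\cdot O\theta'\lesssim d^{-1/2}\,\mathbb E_W\sup_{S\times S'}\theta\cdot W\theta'\lesssim\sqrt\epsilon=q^{5/4}.$$
For small $q$, concentration in $O$ shows that w.h.p. no pair in $S\times S'$ has inner product at least $q$. Together with (5), this gives
$$\mathbb E\max_{\theta\cdot\theta'\ge q}\,[\tilde G(\theta)+\tilde G'(\theta')]\le2E_p-\epsilon+C_0a^2+o(1)\le2E_p-\epsilon/2. \tag{17}$$

*Correlated copies.* Let $G,G_s$ have correlation $s\in[0,1]$, and consider $G(\theta)+G_s(\theta')$ on the set $\{\theta\cdot\theta'=q\}$. Its increment variance between two pairs, multiplied by $d$, exceeds that for independent copies by
$$2s\big[2\kappa_p(q)-\kappa_p(\theta_1\cdot\theta_2')-\kappa_p(\theta_2\cdot\theta_1')\big].$$
Since $\kappa_p$ is convex on $[-1,1]$, this is at most
$$2s\,\kappa_p'(q)\,(\theta_1-\theta_2)\cdot(\theta_1'-\theta_2')\le a^2\big(|\theta_1-\theta_2|^2+|\theta_1'-\theta_2'|^2\big).$$
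The right side is exactly the contribution of the linear fields in $\tilde G,\tilde G'$. Sudakov–Fernique and (17) give
$$\mathbb E\max_{\theta\cdot\theta'=q}\,[G(\theta)+G_s(\theta')]\le2E_p-\epsilon/2. \tag{18}$$
By Jensen's inequality, (17) also holds without the linear fields. Hence, for all sufficiently small $s$,
$$\mathbb E\max_{\theta\cdot\theta'\ge q}\,[G(\theta)+G_s(\theta')]\le2E_p-\epsilon/3. \tag{19}$$

*Conclusion.* Transfer (6), (18) and (19) to $H$. Take $E=E_p-\epsilon/16$ and $T$ large, and suppose a path as in Definition 3 exists. By (19), $\theta_0\cdot\theta_M<q$. Some $\theta_l$ is therefore within $O(\delta)$ of a unit vector whose inner product with $\theta_0$ is exactly $q$. For small $\delta$, this contradicts (6) and (18). ∎

**Lemma 6.** For large $p$, with absolute constants, $E_p\ge c\sqrt{\kappa_p(1)\log p}$, and $C\sqrt{\kappa_p(1)\log\log p}$ is a barrier.

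*Proof.* We have $\kappa_p(q)\le\kappa_p(1)|q|^p$ and $\kappa_p'(1)\le Cp\,\kappa_p(1)$. The first claim follows from Sudakov's inequality on a set of $e^{cd\log p}$ points that are $p^{-1/2}$-separated up to sign.

For the second, put $m=\lceil\log p\rceil$, $\delta=\sqrt{2\log m/p}$ and $T=m(1+\log m)$. Select $m$ points from a path, starting with $\theta_0$. Select the next point as soon as either of the following occurs:

- its distance from every selected point and its negative is at least $\delta$;
- at least $\log m/\eta$ steps have passed since the last selection.

Each selected point lies within $2\delta$ of an earlier one, up to sign. In the Gaussian model, the selected values have pairwise covariances at most $\kappa_p(1)/(md)$. Their average thus has variance at most $2\kappa_p(1)/(md)$.

Fix the selection times. The tuples with these properties can be covered by $e^{Cmd\log m}$ products of balls of radius $p^{-1/2}$. On each cell, Sudakov–Fernique bounds the expected maximum of the average by $C\sqrt{\kappa_p'(1)/p}$. Gaussian concentration and a union bound over cells add at most $C\sqrt{\kappa_p(1)\log m}$. The transfer principle and a union bound over the times finish the proof. ∎

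### E.2 From barriers to networks

Let $E<E_p$ be a barrier. We prove the theorem for any $1<\alpha_p<E_p/E$, which suffices by Lemmas 5 and 6. Choose
$$E<E'<E''<E_p/\alpha_p,\qquad N=\frac\sigma{\tau E''}.$$
By Theorem 1, $\alpha_pN_{\min}\le N$ w.h.p. Call an output *successful* if $\hat L\le c$ and $|\Theta|^2/2\le N$. For each neuron, write $\mu_j=|a_j||w_j|$, $s_j=\operatorname{sign}a_j$ and $\theta_j=w_j/|w_j|$.

**Nearby successful outputs share high neurons.** Use (7) and the bound $\max|H|\le2E_p$, with $c$ small. In a successful output, the neurons with $s_jH(\theta_j)\ge E'$ then have total weight $\sum\mu_j\ge c_1N$.

Compare two successful outputs $\Theta,\Theta'$. Consider the neurons for which
$$|a_j-a_j'|>\delta|a_j|/4\quad\text{or}\quad|w_j-w_j'|>\delta|w_j|/4.$$
By Cauchy–Schwarz, their total weight is at most $4|\Theta||\Theta-\Theta'|/\delta$. For a stable algorithm this is $o(N)$, outside an event of vanishing probability.

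Every other neuron keeps its sign, moves its direction by at most $\delta$, and has $\mu_j'\ge\mu_j/2$. We are free to decrease $\delta$. By (6), and because $\max|H-H'|\to0$, such a neuron with $s_jH(\theta_j)\ge E'$ also has $s_jH'(\theta_j')\ge E$.

Call $j$ *compatible* with $(\xi,\xi')$ if all of the following hold:

- both outputs are successful;
- $s_j=s_j'$ and $|\theta_j-\theta_j'|\le\delta$;
- $s_jH(\theta_j)\ge E$ and $s_jH'(\theta_j')\ge E$.

This relation is symmetric. For fixed $X$ and seed, define
$$Q=\frac1N\,\mathbb E_{\xi,\xi'}\sum_j\min(\mu_j,\mu_j')\,\mathbf 1\{j\text{ compatible}\}.$$
We have shown that
$$\mathbb EQ\ge\frac{c_1}4\Pr(\text{both succeed})-o(1)\ge\frac{c_1}4\Pr(\text{success})^2-o(1). \tag{20}$$
The last step holds because $\xi,\xi'$ are conditionally i.i.d. given their common Gaussian component.

**Following one neuron.** Fix $X$ and the seed. On pairs $(\xi,j)$, define the measure
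$$\pi(d\xi,j)=N^{-1}\mu_j(\xi)\,\mathbf 1\{\text{success}\}\,\Pr(d\xi).$$
Its $\xi$-marginal is dominated by the Gaussian law, so its mass is at most one.

From $(\xi,j)$, propose a correlated $\xi'$. If $j$ is compatible, move to $(\xi',j)$ with probability $\min(1,\mu_j'/\mu_j)$. In all other cases, kill the chain. The resulting kernel $\mathcal K$ is self-adjoint in $L_2(\pi)$, and $\langle1,\mathcal K1\rangle_\pi=Q$. Since $M$ is even, the spectral theorem and Jensen's inequality give
$$\langle1,\mathcal K^M1\rangle_\pi\ge Q^M.$$

A chain that survives $M$ steps yields a path forbidden by Definition 3, for either $H$ or $-H$. The law of its noise vectors is dominated by that of the stationary Gaussian chain. Therefore $Q^M\le2e^{-cd}$, and $Q\le e^{-c'\eta d}\to0$, uniformly in the seed. By (20), the success probability tends to zero. ∎

## F Proof of Theorem 4

We construct a network that vanishes on the data, has norm $O(1/\tau)$, and has $L_2$ norm bounded below. By Theorem 1, a multiple $c(\alpha-1)\sigma$ of it can be added to a minimal-norm interpolator within the allowed norm. One of the two signs then gives the claimed risk.

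**A network vanishing on the data.** Let $m=2\lceil2n/d\rceil$. Choose unit vectors $\theta_1,\dots,\theta_m$ with pairwise inner products $\tilde O(d^{-1/2})$. Take a generic $(n+1)$-dimensional subspace of $\bigoplus_l\theta_l^\perp$. No nonzero vector in it has $m/2$ vanishing blocks.

Given a unit vector in this subspace, divide it by its $(m/2)$-th largest block norm, and project each block onto the unit ball. The result $(u_1,\dots,u_m)$ is a continuous odd function of that vector, and at least $m/2$ of its blocks have length one. For a small fixed $\epsilon>0$, set
$$F(x)=\sum_l\big[\varphi((\theta_l+\epsilon u_l)\cdot x)-\varphi((\theta_l-\epsilon u_l)\cdot x)\big].$$
By the Borsuk–Ulam theorem, some choice gives $F(X)=0$. Also $\|F\|\le4m$.

**Its $L_2$ norm.** By homogeneity, $\|F\|_2$ is unchanged if $x$ is taken to be standard Gaussian. Fix a large even $J$. The degree-$J$ Hermite component gives $\|F\|_2\gtrsim\|T\|_F$, where
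$$T=\sum_l(1+\epsilon^2|u_l|^2)^{(1-J)/2}\big[(\theta_l+\epsilon u_l)^{\otimes J}-(\theta_l-\epsilon u_l)^{\otimes J}\big].$$
Pair $T$ with $S=\sum_l\theta_l^{\otimes(J-1)}\otimes u_l$.

For $J$ large, $\|S\|_F^2\le2m$, and the tensors $\theta_l^{\otimes(J-2)/2}$ have Gram matrix at most $2I$. Hence $\sum_l|\theta_l\cdot u|^{J-1}\le2$ whenever $|u|\le1$.

The diagonal terms of $\langle T,S\rangle$ sum to at least $c_J\epsilon m$. The off-diagonal terms have total size at most $(C_J\epsilon^{J-1}+o(1))m$. For small $\epsilon$, it follows that $\|F\|_2\gtrsim\sqrt m$. The network $F/\sqrt m$ has the required properties. ∎
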